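# Reading $n^{2-1/r}$ Entries of a Dense Matrix Is Worth Exactly $r$ Lanczos Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Luan and Zhao showed that a near-optimal middle factor of a CUR decomposition, in the Frobenius norm, can be computed from a few entries of an arbitrary matrix. We ask what else a few entries reveal about the action of a matrix on a given subspace. For a symmetric $n\times n$ matrix $A$ with $\|A\|\le1$ and an orthonormal $n\times d$ block $U$, $r$ steps of block Lanczos yield the moments $U^TA^kU$, $k\le2r$. We estimate these moments from $\tilde O(n^{2-1/r}d^{1/r})$ entries and prove matching lower bounds against all adaptive algorithms. For fixed $d$, this determines the query complexity of every continuous function of the spectral measure of $(A,U)$: the exponent is one of $1,\frac32,\frac53,\frac74,\dots$. We find the exact accuracies at which the exponent jumps for matrix functions, for positive definite linear systems, and for the CUR middle factor in the spectral norm.**

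***Index Terms*—Sublinear Algorithm, Query Complexity, Lanczos Method, Linear Systems, CUR Decomposition.**

## I. Introduction

Dense matrices are often too large to be read in full. CUR decomposition addresses this by approximating $A$ with $CZR$, where $C$ and $R$ hold a few of its columns and rows. Luan and Zhao [1] showed that a near-minimizer of $\|A-CZR\|_F$ can be found from a small sample of entries. They need no assumption on $A$, because the answer concerns only the action of $A$ on subspaces that are already known.

Many other quantities are attached to a matrix and a known subspace. Examples are the best middle factor in the spectral norm, the compression $U^Tf(A)U$ of a matrix function, and the energy $b^TA^{-1}b$ of a linear system. These are nonlinear in $A$. They are normally computed by Krylov methods, in which every step reads all $n^2$ entries.

This paper determines how many entries such problems require. The answer is always one of the budgets

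$$Q_r=n^{2-1/r}d^{1/r},\qquad r=1,2,\dots,$$

up to logarithmic factors, where $d$ is the dimension of the subspace. No sparsity, incoherence or low-rank assumption is made.

- With $\tilde O(Q_r)$ entries, one can estimate the moments produced by $r$ steps of block Lanczos (Theorem 2).
- For fixed $d$, an algorithm with a slightly smaller budget learns nothing about the spectral measure beyond the moments produced by $r-1$ steps (Theorem 3). This classifies all continuous functions of that measure (Corollary 3.1).
- For a positive definite matrix with condition number $\kappa$, estimating $b^TA^{-1}b$ to relative error $\epsilon$ takes $n^{2-\Theta(1/(\sqrt\kappa\log(1/\epsilon)))}$ entries and time. We give the exact exponent (Corollary 3.2).
- The bound $Q_r$ is also tight for growing $d$, both for matrix functions (Theorem 4) and for the spectral-norm middle factor (Theorem 6). For the latter, the exponent jumps at the approximation ratios $\sec\frac{\pi}{4r+2}$.

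## II. Related Work

Relative-error CUR algorithms are given in [2], [3], and fast methods for the middle factor in [1], [4]. These concern the Frobenius norm. In the spectral norm, the optimal middle factors are described by Parrott [5] and by Davis, Kahan and Weinberger [6]. Kacham and Woodruff [7] give a fast algorithm for a related rank-constrained problem, which reads the whole input. For the connection between Lanczos and moments, see [8].

Random sparsification of iterates appears in Lim and Weare [9]. The closest algorithm to ours is the Forrelation estimator of Bravyi, Gosset, Grier and Schaeffer [10], whose variance recursion we reuse. Run with entry queries, it estimates $u^TA^ku$ from $O(n^{2-1/k})$ entries. We improve this to the optimal $\tilde O(n^{2-1/\lceil k/2\rceil})$ and obtain the optimal dependence on the block size. Our multilevel tests are in the spirit of precision sampling [11].

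Andoni, Krauthgamer and Pogrow [12] study sublinear linear solvers, and Montanaro and Shao [13] relate entries of $f(A)$ to polynomial approximation. Both work with sparse matrices. Kong and Valiant [14] obtain similar exponents in a statistical problem with independent samples, where there is no adaptivity. For matrix-vector queries, reductions to Krylov methods appear in [15], [16]. They use rotation invariance, which entry queries lack.

Our lower bound follows the plan of Bansal and Sinha [17], who combine Gaussian integration by parts with a bound on low-degree correlations of decision trees [18]. We need a version of the latter that is sensitive to the graph of queried entries (Lemma 1). Our walk expansion resembles that of [19], and Lemma 4 adapts IMS localization [20].

## III. Notations

We write $A_j$ for the $j$-th row of $A$, and $\|\cdot\|$ for the spectral or Euclidean norm. A *contraction* has norm at most 1. The matrix $U\in\mathbb R^{n\times d}$ has orthonormal columns and is given explicitly.

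For a symmetric contraction $A=\sum_i\lambda_iv_iv_i^T$, the *spectral measure* of $(A,U)$ places the mass $U^Tv_iv_i^TU$ at $\lambda_i$. Its moments are $M_k=U^TA^kU$. Let $\mathcal M_d$ be the set of positive semidefinite $d\times d$ matrix measures on $[-1,1]$ with total mass $I$. It is compact in the weak topology, which is the topology of convergence of moments.

The *query complexity* of a task is the least number of entries of $A$ that an adaptive randomized algorithm must read to succeed with probability $0.7$ on every input. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. The integer $r$, the accuracies, and the functions to be evaluated are fixed, and hidden constants and powers may depend on them. We take $n$ large. In lower bounds we assume $d\le n^{1-\zeta}$ for a fixed $\zeta>0$.

## IV. Theoretical Results

We first give the algorithm and its guarantee, then the lower bound, and then the applications.

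### A. Randomized Algorithm for Block Moments

Algorithm 1 repeats the step $X\mapsto ADAX$, where $D$ is a sparse random diagonal matrix with mean $I$. By symmetry, this step needs only the rows of $A$ selected by $D$. The difficulty is that good selection probabilities depend on the row norms of $AX$, which we cannot afford to compute.

Let $p\le\frac12$ be a power of two, and let $s=pn$. The algorithm stores all its iterates, normalized, in a matrix $G$. For an index $j$ and a *level* $q\in\{1,\frac12,\dots,p\}$, the procedure $\mathrm{Test}(j,q)$ does the following.

1. Average $\lceil64s\|G\|_F^2/q\rceil$ independent copies of $A_{ji}G_i/\lambda_i$, where $i$ is drawn with probability $\lambda_i=\|G_i\|^2/\|G\|_F^2$.
2. Take the median of the norms of $O(\log n)$ such averages.
3. Pass if the median is at least $\frac12\sqrt{q/s}$.

Imagine that all tests are run, and define

$$\pi_j=\max\big\{p,\ \min(1,s\|G_j\|^2),\ \text{the largest level at which }j\text{ passes, if any}\big\}.$$

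We select $j$ if $\xi_j\le\pi_j$, where $\xi_j$ is uniform on $[0,1]$. Tests at levels below $\xi_j$ affect neither this decision nor the value of $\pi_j$ for a selected $j$, so we skip them. Thus the expensive tests are run on few indices.

**Algorithm 1: Sublinear estimation of $M_1,\dots,M_{2r}$**

```
Input: a symmetric contraction A, a block U, an integer r, a rate p.
L ← ⌈4 log₂ n⌉ + 1;  G ← empty matrix.
for round = 1, ..., L do
    X_0 ← U
    for t = 1, ..., r do
        if X_{t-1} ≠ 0, append the columns of X_{t-1}/‖X_{t-1}‖_F to G.
        for each j, draw ξ_j and run Test(j,q) at all levels q ≥ ξ_j.
        D_t ← diag( 1[ξ_j ≤ π_j] / π_j )
        read the selected rows of A.
        compute D_t A X_{t-1} and X_t ← A D_t A X_{t-1}.
    end for
end for
return, from the last round and for t = 1, ..., r,
    M̂_{2t-1} = Uᵀ D_t A X_{t-1}  and  M̂_{2t} = Uᵀ X_t.
```

### B. Guarantee for Algorithm 1

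We use the matrix Bernstein inequality.

**Theorem 1** ([21, Thm. 1.6]). *Let $Z_j$ be independent mean-zero $d\times d$ matrices with $\|Z_j\|\le b$. Suppose that $\sum\mathbb EZ_jZ_j^T$ and $\sum\mathbb EZ_j^TZ_j$ have norm at most $v$. Then*
$$\Pr\Big\{\Big\|\sum Z_j\Big\|\ge u\Big\}\le2d\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$

**Theorem 2.** *Let $0<\eta<1$. For a suitable $p$, Algorithm 1 achieves $\|\hat M_k-M_k\|\le\eta$ for all $k\le2r$ with probability at least $1-1/n$. In expectation it reads $O(\eta^{-2/r}Q_r\log^5n)$ entries, and it performs $\tilde O(d)$ operations per entry.*

*Proof.* Put $\rho_t=(d/n)p^{-t}$. Let $p$ be the smallest power of two with $\rho_r\le c\eta^2/\log n$, for a small constant $c=c(r)$. If $p>\frac12$, reading all of $A$ is within budget. The cost is verified in Section IV-F.

*Step 1: the probabilities.* A sample in $\mathrm{Test}(j,q)$ has mean $A_jG$ and second moment at most $\|A_j\|^2\|G\|_F^2\le\|G\|_F^2$. By Chebyshev's inequality, an average is within $\frac14\sqrt{q/s}$ of $A_jG$ with probability at least $\frac34$. So, with probability $1-n^{-3}$, every median is within $\frac14\sqrt{q/s}$ of its target $\|A_jG\|$.

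We analyze the process in which any inaccurate median is replaced by its target. In that process, $j$ passes at level $q$ if $q\le s\|A_jG\|^2$, and passes only if $q\le16s\|A_jG\|^2$. Hence

$$\pi_j<1\ \Longrightarrow\ \max(\|G_j\|^2,\|A_jG\|^2)\le2\pi_j/s,\tag{1}$$

$$\sum_j\pi_j\le s(1+17\|G\|_F^2).\tag{2}$$

Given the past and the $\pi_j$, the selections are independent and $\mathbb ED_t=I$.

*Step 2: variance in one round.* Condition on the earlier rounds. Let $K_k=A^kU$ and $Y_t=AX_{t-1}$, and define $\hat K_0=U$, $\hat K_{2t-1}=D_tY_t$ and $\hat K_{2t}=X_t$. Then

$$\hat K_k-K_k=\sum_{t\le\lceil k/2\rceil}A^{k-2t+1}(D_t-I)Y_t\tag{3}$$

is a sum of martingale differences. Since $\pi_j\ge p$, induction gives $\mathbb E\|X_t\|_F^2\le dp^{-t}$. By (1),

$$\pi_j<1\ \Longrightarrow\ \|(Y_t)_j\|^2\le2\pi_j\|X_{t-1}\|_F^2/s.\tag{4}$$

For any fixed $z$ with $\|z\|\le1$, it follows that
$$\mathbb E\|z^T(D_t-I)Y_t\|^2=\mathbb E\sum_jz_j^2\|(Y_t)_j\|^2(\pi_j^{-1}-1)\le2\rho_t.$$
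Summing in (3) gives

$$\mathbb E\|z^T(\hat K_k-K_k)\|^2\le4\rho_{\lceil k/2\rceil}.\tag{5}$$

*Step 3: the early rounds find the heavy rows of $K_k$.* Fix $0\le t<r$, an index $j$, and $z\in\{e_j,Ae_j\}$. In each round, with conditional probability at least $\frac12$, we have both $\|X_t\|_F^2\le4dp^{-t}$ and $\|z^T(X_t-K_{2t})\|^2\le16\rho_t$. With probability $1-O(n^{-3})$, this happens before the last round for every choice of $t,j,z$. Throughout the last round we then have
$$\|z^TK_{2t}\|^2\le8dp^{-t}\|z^TG\|^2+32\rho_t.$$
Using (1) and $p\le\pi_j$, we obtain, for $k<2r$,

$$\pi_j<1\ \Longrightarrow\ \|(K_k)_j\|^2\le48\rho_{\lfloor k/2\rfloor+1}\pi_j.\tag{6}$$

*Step 4: the last round.* At step $t$, condition on the past and the $\pi_j$. Write $Y=Y_t$ and $x=\|X_{t-1}\|$. Only indices with $\pi_j<1$ contribute randomness, and for them (4) gives $\|Y_j\|^2\le2\rho_1x^2\pi_j$.

The matrix $Y^TD_t^2Y$ has mean of norm at most $x^2/p$. Its random summands are positive semidefinite with norm at most $2\rho_1x^2/p$, so we may take $v=2\rho_1x^4/p^2$ in Theorem 1. This gives $\|X_t\|^2\le2x^2/p$ with probability $1-n^{-3}$. We may therefore assume $x^2\le(2/p)^{t-1}$.

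By (3), the contribution of step $t$ to $\hat M_k-M_k$ is
$$\sum_j\big((D_t)_{jj}-1\big)B_j^TY_j,\qquad B=K_{k-2t+1}.$$
Here $\|B\|\le1$, and (6) gives $\|B_j\|^2\le48\rho_{r-t+1}\pi_j$. Each summand has norm at most $(96\rho_{r-t+1}\rho_1x^2)^{1/2}=O(\rho_r)$. The two variances are at most
$$\max_j\frac{\|Y_j\|^2}{\pi_j}\|B\|^2\le2\rho_1x^2\qquad\text{and}\qquad\max_j\frac{\|B_j\|^2}{\pi_j}\|Y\|^2\le48\rho_{r-t+1}x^2,$$
and both are $O(\rho_r)$. By Theorem 1, the contribution has norm at most $\eta/r$ with probability $1-n^{-3}$. A union bound finishes the proof. □

Markov's inequality converts the expected cost into a worst-case budget.

**Remark 1.** The sampling in [1] is nonadaptive, but here adaptivity is necessary. Let $u=n^{-1/2}(1,\dots,1)^T$ and $v=e_i+e_j$ for random $i\ne j$. The contractions
$$A_\pm=\tfrac14\big(uv^T+vu^T\pm(e_ie_j^T+e_je_i^T)\big)$$
have $u^TA_\pm^3u=\pm\frac1{32}+o(1)$ and differ in one pair of entries. A nonadaptive algorithm therefore needs $\Omega(n^2)$ queries for the third moment.

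### C. Lower Bound for Adaptive Algorithms

**Theorem 3.** *Fix $d$, and let $\mu_+,\mu_-\in\mathcal M_d$ have equal moments through degree $2r-2$. Fix any neighborhoods of $\mu_+$ and $\mu_-$. Deciding which of them contains the spectral measure of $(A,U)$, given that one does, requires $\tilde\Omega(n^{2-1/r})$ queries.*

We first construct the hard inputs, allowing $d$ to grow for later use.

A *model* is a symmetric contraction $J$ of order $N$, where $d\le N=O(d)$. Let $I_0$ be the first $d$ columns of $I_N$, and let $P_0=I_0I_0^T$ and $P_1=I-P_0$. The measure of the model is the spectral measure of $(J,I_0)$.

Take $U$ with all entries at most $\sqrt{2/n}$ in absolute value, for instance from the discrete cosine transform. Let $W=[\sqrt n\,U,\ \Gamma]\in\mathbb R^{n\times N}$, where $\Gamma$ is standard Gaussian, and denote its rows by $w_i^T$. For a small constant $\tau>0$, the *input generated by $J$* is

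$$A_{ij}=\frac{w_i^TJw_j}{n}+\frac{\tau g_{ij}}{\sqrt n}\quad(i\ne j),\qquad A_{ii}=0,$$

where the $g_{ij}=g_{ji}$ are independent standard Gaussians. We write $\mathbb E_J$ for expectation over this input.

By standard Gaussian norm bounds, the following hold with probability $1-o(1)$: $\|W^TW/n-I\|=o(1)$, $\max_i\|w_i\|^2=o(n)$, and the noise has norm at most $2\tau+o(1)$. Orthonormalizing $\Gamma$ against $U$ then gives a matrix $\tilde W$ with orthonormal columns such that

$$\tilde WI_0=U,\qquad\|A-\tilde WJ\tilde W^T\|\le3\tau.\tag{7}$$

Call a vector $a$ *hidden* for $J$ if $I_0^TJ^ka=0$ for $0\le k\le r-2$. Call two models $J_\pm$ *matched* if $J_+^kI_0=J_-^kI_0$ for $0\le k\le r-1$. We need two observations.

- If two models have equal moments through degree $2r-2$, their blocks $J_\pm^kI_0$, $k\le r-1$, have equal Gram matrices. After padding with zeros and conjugating $J_-$ by an orthogonal matrix that fixes $I_0$, they are matched.
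- If $J_\pm$ are matched, every convex combination $J$ has the same blocks $J^kI_0$ for $k\le r-1$, and $J_+-J_-$ annihilates those with $k\le r-2$. So every vector in the range of $J_+-J_-$ is hidden for $J$.

The next lemma limits the benefit of adaptivity. Let $h_j$ be the orthonormal Hermite polynomials. For a multiset $\alpha$ of coordinates, let $h_\alpha(g)=\prod_eh_{\alpha_e}(g_e)$. We write $\alpha\subset\Omega$ if $\alpha$ is supported in $\Omega$.

**Lemma 1.** *Let an algorithm adaptively read a set $\Omega$ of $Q$ coordinates of a standard Gaussian vector $g$. Let $c_\alpha$ be coefficients that vanish unless $|\alpha|=\ell$. Suppose that $\sum_{\alpha\subset\Omega'}c_\alpha^2\le B$ for every set $\Omega'$ of $Q$ coordinates, and that $\sum_\alpha c_\alpha^2\le B'$. Then, for every integer $m\ge1$,*
$$\mathbb E\Big(\sum_{\alpha\subset\Omega}c_\alpha h_\alpha(g)\Big)^{2m}\le(2m-1)^{\ell m}B^{m-1}B'.$$

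*Proof.* Put $\theta=2m-1$, and let $\Omega$ denote the set read so far. For each multiset $\sigma$ of unread coordinates, define
$$Z_\sigma=\sum_{\alpha\subset\Omega}c_{\alpha+\sigma}h_\alpha(g),\qquad V_\sigma=\sum_{\alpha\subset\Omega}\theta^{|\alpha|}c_{\alpha+\sigma}^2.$$
Consider the potential $\Phi=\sum_\sigma\theta^{|\sigma|}Z_\sigma^{2m}/V_\sigma^{m-1}$, with $0/0=0$.

Suppose $e$ is read next. For $\sigma$ not containing $e$, the new values are $Z'_\sigma=\sum_jh_j(g_e)Z_{\sigma+je}$ and $V'_\sigma=\sum_j\theta^jV_{\sigma+je}$. Gaussian hypercontractivity [22] states that $\mathbb E(\sum_jz_jh_j(g_e))^{2m}\le(\sum_j\theta^jz_j^2)^m$. Together with Hölder's inequality, it gives
$$\mathbb E_{g_e}(Z'_\sigma)^{2m}\le\Big(\sum_j\theta^jZ_{\sigma+je}^2\Big)^m\le(V'_\sigma)^{m-1}\sum_j\theta^j\frac{Z_{\sigma+je}^{2m}}{V_{\sigma+je}^{m-1}}.$$
Hence $\Phi$ is a supermartingale. Initially $\Phi\le\theta^\ell B'$, and at the end $\Phi\ge Z_\emptyset^{2m}/(\theta^\ell B)^{m-1}$. □

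**Lemma 2.** *There is a constant $C_0=C_0(r,\zeta)$ with the following property. Let $\chi$ be a bounded output of an algorithm making $Q\le Q_r/\log^{C_0}n$ queries. Let $a,b$ be unit vectors hidden for a model $J$, and put $a_k=(JP_1)^ka$ and $b_k=(JP_1)^kb$. Let $\beta\ge1$ bound $\|WP_0a_k\|_\infty$ and $\|WP_0b_k\|_\infty$ for all $k$. Then*
$$\Big|\frac{d}{dt}\mathbb E_{J+t(ab^T+ba^T)}\chi\Big|_{t=0}\le\frac{\beta^2\sqrt d}{\log^2n}\,(\mathbb E_J\chi^2)^{1/2}.$$

*Proof.* Note that $WP_0$ is deterministic. By fixing the random seed and applying Cauchy–Schwarz, we may assume that the algorithm is deterministic.

Regard off-diagonal entries as edges of the complete graph. After rescaling, the algorithm reads coordinates of $x+g$, where $x_{ij}=\delta w_i^TJw_j$ and $\delta=1/(\tau\sqrt n)$. The function $F(x)=\mathbb E_g\chi(x+g)$ is smooth with bounded derivatives.

*Step 1: expansion in walks.* For a walk $\omega=(i_0,\dots,i_\ell)$, let $\partial^\omega$ be the product of the partial derivatives along its edges. For vectors $y,z\in\mathbb R^n$ that may depend on $W$, define
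$$T_\ell(y,z)=\delta^\ell\sum_\omega\mathbb E\big[y_{i_0}z_{i_\ell}\partial^\omega F(x)\big],\qquad T_\ell^\circ=\delta^\ell\sum_{\omega:\,i_0=i_\ell}\mathbb E\,\partial^\omega F(x).$$
The derivative in the lemma is $T_1(Wa,Wb)$.

Gaussian integration by parts replaces a factor $w_i^TP_1a_k$ by differentiation in $w_i$ along $P_1a_k$. This derivative either acts on the other endpoint or adds an edge to the walk. Thus
$$T_\ell(Wa_k,Wb)=T_\ell(WP_0a_k,Wb)+(b^TP_1a_k)\,T_\ell^\circ+T_{\ell+1}(Wa_{k+1},Wb).$$
Likewise, for deterministic $y$,
$$T_\ell(y,Wb_k)=T_\ell(y,WP_0b_k)+T_{\ell+1}(y,Wb_{k+1}).$$

Apply these identities repeatedly, stopping at length $\Lambda=2\lceil r/\zeta\rceil+2$. We obtain $O(\Lambda^2)$ terms of three kinds, with coefficients at most 1 in absolute value:

1. Terms $T_{k+k'+1}(WP_0a_k,WP_0b_{k'})$. Since $a,b$ are hidden, these vanish unless $k,k'\ge r-1$, so their length is at least $2r-1$.
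2. Terms $T_\ell^\circ$ with $\ell\ge2$, since there are no loops.
3. Terms of length $\Lambda$.

In all these terms $\mathbb E\|y\|_\infty^2\|z\|_\infty^2=O(\beta^4\log^2n)$, because the entries of $WP_1a_k$ and $WP_1b_k$ are centered Gaussians of variance at most 1.

*Step 2: bounding a term.* Condition on $W$. If $\omega$ has edge multiset $\alpha$, then
$$\partial^\omega F(x)=\sqrt{\alpha!}\;\mathbb E_g[\chi\,h_\alpha(g)]=\sqrt{\alpha!}\;\mathbb E_g[\chi\,\mathbf 1_{\alpha\subset\Omega}\,h_\alpha(g)].$$
The second equality holds because, given the transcript, the unread coordinates are still independent standard Gaussians. So each term is the expectation of $\chi$ times a sum of the form in Lemma 1.

At most $2\,\ell!$ walks share an edge multiset. Hence $\sum_{\alpha\subset\Omega'}c_\alpha^2$ is at most $O(n^{-\ell}\|y\|_\infty^2\|z\|_\infty^2)$ times the number of walks of length $\ell$ in $\Omega'$. For $T_\ell^\circ$ we count closed walks and omit $y,z$.

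Put $\vartheta=2Q/n^2$. A walk is determined by its odd-numbered oriented edges and, if $\ell$ is even, its last vertex. So a graph with $Q$ edges has at most $n^{\ell+1}\vartheta^{\lceil\ell/2\rceil}$ walks of length $\ell$. Its adjacency matrix has squared Frobenius norm $2Q$, so it has at most $n^\ell\vartheta^{\ell/2}$ closed walks of length $\ell\ge2$.

We may take $B'/B\le n^{\ell+1}$ in Lemma 1. With $m=\lceil\log n\rceil$, that lemma and Cauchy–Schwarz bound each term by
$$O(\beta^2\log^{\ell/2+1}n)\,(\mathbb E_J\chi^2)^{1/2}\cdot\begin{cases}(n\vartheta^{\lceil\ell/2\rceil})^{1/2}&\text{for kinds 1 and 3,}\\ \vartheta^{1/2}&\text{for kind 2.}\end{cases}$$

Finally, $\vartheta\le2(d/n)^{1/r}/\log^{C_0}n\le n^{-\zeta/r}$. Therefore $n\vartheta^{\Lambda/2}\le\vartheta$, and both $\vartheta$ and $n\vartheta^r$ are $O(d/\log^{C_0}n)$. Take $C_0=\Lambda+7$. □

Suppose now that $J_\pm$ are matched models of fixed order and that $0\le\chi\le1$. Expand $J_+-J_-$ in eigenvectors and integrate Lemma 2 along the segment between them, with $\beta=\sqrt{2d}$. Within the budget of Lemma 2 we get

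$$|\mathbb E_{J_+}\chi-\mathbb E_{J_-}\chi|=o(1).\tag{8}$$

*Proof of Theorem 3.* Compress multiplication by $x$ on $L^2(\mu_\pm)$ to the $\mathbb R^d$-valued polynomials of degree at most $k$. This gives models $J_\pm$ with the same moments as $\mu_\pm$ through degree $2k$. For a large fixed $k\ge r$, their measures lie in the interiors of the given neighborhoods, and we may take the models to be matched.

Generate inputs from $(1-3\tau)J_\pm$. By (7), with probability $1-o(1)$ the input is a contraction within $6\tau$ of $\tilde WJ_\pm\tilde W^T$. Its $j$-th moment is then within $6\tau j$ of that of $J_\pm$. For small $\tau$, its measure lies in the corresponding neighborhood. A successful algorithm would distinguish the two input distributions with advantage $0.4-o(1)$, contradicting (8). □

For a continuous function $\Psi:\mathcal M_d\to\mathbb R$, define
$$\omega_r(\Psi)=\tfrac12\max\big\{|\Psi(\mu)-\Psi(\nu)|:\ \mu,\nu\text{ have equal moments through degree }2r\big\}.$$
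By compactness, $\omega_r(\Psi)$ decreases to zero. An error above $\omega_0(\Psi)$ requires no queries, so the next statement covers every nontrivial accuracy except the thresholds themselves.

**Corollary 3.1.** *Fix $d$. If $\omega_r(\Psi)<\epsilon<\omega_{r-1}(\Psi)$, then estimating $\Psi$ at the spectral measure of $(A,U)$ within $\epsilon$ has query complexity $\tilde\Theta(n^{2-1/r})$.*

*Proof.* By compactness there is an $\eta>0$ such that $|\Psi(\mu)-\Psi(\nu)|\le2\epsilon$ whenever the moments through degree $2r$ differ by at most $2\eta$. Run Algorithm 1, and return the midpoint of the range of $\Psi$ over the measures consistent with its output. For the lower bound, apply Theorem 3 to a pair attaining $\omega_{r-1}(\Psi)$. □

We will use a classical source of such pairs. The weights of the divided difference at points $x_1<\dots<x_{2r}$ alternate in sign and annihilate polynomials of degree at most $2r-2$. Their normalized positive and negative parts are probability measures $\mu_\pm$ on alternate points, with equal moments through degree $2r-2$. We call them the *alternating pair*.

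**Corollary 3.2.** *Let $A$ be symmetric with spectrum in $[1,\kappa]$, where $\kappa>1$ is fixed, and let $b$ be a given unit vector. Put*
$$\epsilon_r=1\Big/\mathsf T_{2r+1}\Big(\frac{\kappa+1}{\kappa-1}\Big),$$
*where $\mathsf T_k$ is the Chebyshev polynomial. If $\epsilon_r<\epsilon<\epsilon_{r-1}$, then estimating $b^TA^{-1}b$ to relative error $\epsilon$ takes $\tilde\Theta(n^{2-1/r})$ queries and time.*

*Proof.* An affine map reduces the spectrum to $[-1,1]$. Define the polynomial $p_r$ of degree $2r$ by
$$1-xp_r(x)=\epsilon_r\,\mathsf T_{2r+1}\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).$$
Then $b^Tp_r(A)b$ has relative error at most $\epsilon_r$. Since $b^TA^{-1}b\ge1/\kappa$, Theorem 2 with a constant $\eta$ gives the upper bound.

The function $1-xp_{r-1}(x)$ alternates between $\pm\epsilon_{r-1}$ at $2r$ points. The two measures of the alternating pair give the same integral to $p_{r-1}$, so
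$$(1-\epsilon_{r-1})\int\frac{d\mu_+}x=(1+\epsilon_{r-1})\int\frac{d\mu_-}x.$$
An estimate with relative error $\epsilon<\epsilon_{r-1}$ therefore separates small neighborhoods of $\mu_+$ and $\mu_-$, and Theorem 3 applies. □

**Remark 2.** The same time suffices to find $\hat x$ with $\|\hat x-A^{-1}b\|_\infty\le\epsilon\|A^{-1}b\|$. Indeed, $p_r(A)b$ is within $\epsilon_r\|A^{-1}b\|$ of the solution. By (5), each round estimates each of its coordinates with conditional mean square error $O(\rho_r)$. Take coordinatewise medians over the rounds.

### D. Matrix Functions on Large Blocks

Let $e_k(f)$ be the error of the best uniform approximation of $f$ on $[-1,1]$ by polynomials of degree at most $k$.

**Theorem 4.** *Let $f$ be continuous, and let $e_{2r}(f)<\epsilon<e_{2r-2}(f)$. For symmetric contractions $A$, estimating $U^Tf(A)U$ within $\epsilon$ in the spectral norm has query complexity $\tilde\Theta(Q_r)$.*

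To gain the factor $d^{1/r}$ in the lower bound, we mix two scalar models along an unknown subspace. Fix matched models $J_\pm$ with block size 1. For a symmetric orthogonal $d\times d$ matrix $S$, put $\Pi_\pm=(I\pm S)/2$ and
$$J(S)=J_+\otimes\Pi_++J_-\otimes\Pi_-.$$
This is a model with $I_0=e_1\otimes I_d$.

**Lemma 3.** *Fix $0<c\le1$. Suppose that for every $S$, on the input generated by $J(S)$, an algorithm returns with probability at least $0.6$ a symmetric contraction $\hat S$ with $\operatorname{tr}(\hat SS)\ge cd$. Then it makes more than $Q_r/\log^{C_0}n$ queries.*

*Proof.* Suppose not. We may assume that $\hat S$ is always a symmetric contraction. If $d<10/c$, the sign of $\operatorname{tr}\hat S$ distinguishes $S=I$ from $S=-I$, contradicting (8).

Otherwise, draw $S$ uniformly from the conjugacy class with trace 0 or 1, according to the parity of $d$. Put
$$\phi=\operatorname{tr}(\hat SS)-\operatorname{tr}(\hat S)\operatorname{tr}(S)/d.$$
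For $i<j$, let $X=e_ie_j^T-e_je_i^T$. Let $\nabla_{ij}$ denote differentiation along $S_t=e^{tX}Se^{-tX}$ with $\hat S$ fixed. Direct computation gives $\sum\nabla_{ij}^2S=-2dS+2\operatorname{tr}(S)I$. Consequently

$$\sum\nabla_{ij}^2\phi=-2d\phi,\qquad\sum(\nabla_{ij}\phi)^2=2\|S\hat S-\hat SS\|_F^2\le8d.\tag{9}$$

Let $\psi_{ij}=\nabla_{ij}(\phi^2)$. Since $S_t$ has the same law as $S$, differentiating $\mathbb E_S\mathbb E_{J(S_t)}\psi_{ij}(\hat S,S_t)$ gives

$$\mathbb E\,\nabla_{ij}\psi_{ij}=-\mathbb E_S\,\frac d{dt}\mathbb E_{J(S_t)}\psi_{ij}(\hat S,S)\Big|_{t=0}.\tag{10}$$

The velocity of $J(S_t)$ is $\frac12(J_+-J_-)\otimes(XS-SX)$. It is a bounded combination of $O(1)$ matrices $ab^T+ba^T$ with $a=y\otimes e_i$ and $b=y\otimes Se_j$, or with $i,j$ exchanged. Here $y$ is a unit vector in the range of $J_+-J_-$, so $a$ and $b$ are hidden for $J(S)$.

For these vectors, each $a_k$ and $b_k$ has the form $\sum_\pm y_\pm\otimes\Pi_\pm e_l$ with $\|y_\pm\|\le1$. Lemma 2 therefore applies with $\beta=\sqrt2+\sqrt n\max_{k,l}|(US)_{kl}|$.

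The component of $Se_l$ orthogonal to $e_l$ has a uniformly random direction. The rows of $\sqrt n\,U$ have norm at most $\sqrt{2d}$ and entries at most $\sqrt2$. Hence the entries of $\sqrt n\,US$ are subgaussian with an absolute constant, and $\mathbb E\beta^4=O(\log^2n)$.

By Lemma 2 and Cauchy–Schwarz, the right side of (10) is $O(\sqrt d/\log n)(\mathbb E\psi_{ij}^2)^{1/2}$. Since $|\phi|\le2d$, (9) gives $\sum\psi_{ij}^2=O(d^3)$. Summing (10) over $i<j$ and using (9), we obtain
$$4d\,\mathbb E\phi^2\le16d+O(d^3/\log n).$$
But success implies $\mathbb E\phi^2\ge0.6(cd-1)^2$, which is impossible when $cd\ge10$. □

*Proof of Theorem 4.* For the upper bound, apply Theorem 2 to the best polynomial of degree $2r$.

For the lower bound, put $e=e_{2r-2}(f)$. The best approximation error equioscillates at $2r$ points, so the alternating pair satisfies $\int f\,d\mu_\pm=c_0\pm e$ for some $c_0$. Let $J_\pm$ be matched models for this pair. Then $I_0^Tf(J(S))I_0=c_0I+eS$.

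Generate the input from $(1-3\tau)J(S)$. Polynomial approximation shows that $A\mapsto f(A)$ is uniformly continuous on symmetric contractions, independently of the dimension. So, for small $\tau$, (7) implies that a successful output $Z$ satisfies
$$\|Z-c_0I-eS\|\le(e+\epsilon)/2.$$
The symmetric part $\hat S$ of $(Z-c_0I)/(2e)$ is then a contraction with $\operatorname{tr}(\hat SS)\ge d(e-\epsilon)/(4e)$. Apply Lemma 3. □

### E. Spectral Error Bound on $\|A-CZR\|$

We now return to the middle factor, and $A$ need not be symmetric. We use the following classical result.

**Theorem 5** ([5], [6]). *Let $M(X)=\begin{bmatrix}X&M_{12}\\M_{21}&M_{22}\end{bmatrix}$. The minimum of $\|M(X)\|$ over $X$ is the larger of the norms of the second block row and the second block column. For any $\gamma$ at least this minimum, the set $\{X:\|M(X)\|\le\gamma\}$ has the form $\{X_c+PKP':\|K\|\le1\}$. In particular, it is symmetric about its center $X_c$.*

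Put $\alpha_r=\sec\frac{\pi}{4r+2}$, with $\alpha_0=\infty$.

**Theorem 6.** *Consider the following task. Given entry access to $A\in\mathbb R^{n\times n}$, a matrix $C$ with at most $d$ columns, a matrix $R$ with at most $d$ rows, and a positive tolerance $\gamma\ge\min_Z\|A-CZR\|$, find $Z$ with*
$$\|A-CZR\|\le\alpha\gamma.$$
*If $\alpha_r<\alpha<\alpha_{r-1}$, the query complexity is $\tilde\Theta(Q_r)$. The lower bound holds even when $C$ and $R$ are actual columns and rows of $A$.*

Consider a triple $(E,U,V)$, where $U$ and $V$ have $d_1$ and $d_2$ orthonormal columns. Its *moment list* consists of
$$U^T(EE^T)^kU,\quad V^T(E^TE)^kV\quad(0\le k\le r),\qquad U^TE(E^TE)^kV\quad(0\le k<r).$$
These are the blocks of the moments through degree $2r$ of $\begin{bmatrix}0&E\\E^T&0\end{bmatrix}$ with respect to $U\oplus V$. Theorem 2 can therefore estimate them.

**Lemma 4.** *If $\min_Z\|E-UZV^T\|\le\gamma$, then $\gamma$ and the moment list determine a matrix $Z_c$ with $\|E-UZ_cV^T\|\le\alpha_r\gamma$.*

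*Proof.* Write $E_Z=E-UZV^T$. Let $\mathcal K_0=\operatorname{range}V$, and define
$$\mathcal K_j=\operatorname{range}U+E\mathcal K_{j-1}\ \ (j\text{ odd}),\qquad\mathcal K_j=\operatorname{range}V+E^T\mathcal K_{j-1}\ \ (j\text{ even}).$$
Then $\mathcal K_{j-2}\subset\mathcal K_j$. For every $Z$, the appropriate one of $E_Z$ and $E_Z^T$ maps $\mathcal K_j$ into $\mathcal K_{j+1}$.

Put $\mathcal B_j=\mathcal K_j\ominus\mathcal K_{j-2}$ for $0\le j\le r$, with $\mathcal K_{-1}=\mathcal K_{-2}=0$. Put also $\mathcal B_{r+1}=\mathcal K_{r-1}^\perp$ and $\mathcal B_{r+2}=\mathcal K_r^\perp$. The even-numbered spaces decompose the domain of $E$, and the odd-numbered spaces decompose its codomain. Every $E_Z$ couples only consecutive spaces, and $Z$ affects only the block joining $\mathcal B_0$ and $\mathcal B_1$.

Let $\mathcal Z$ be the set of $Z$ for which the compression of $E_Z$ to the pair $\mathcal K_{r-1},\mathcal K_r$ has norm at most $\gamma$. These two spaces are spanned by Krylov vectors of degrees at most $r-1$ and $r$. Their Gram matrices, and the bilinear form of $E_Z$ between them, are functions of $Z$ and the moment list. Hence the list and $\gamma$ determine $\mathcal Z$.

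The set $\mathcal Z$ contains a global minimizer $Z_*$. By Theorem 5 it has a center $Z_c$, and $Z'=2Z_c-Z_*$ also lies in $\mathcal Z$.

Put $\theta=\pi/(4r+2)$. For $0\le j\le r+1$, let $c_j$ and $s_j$ be the cosine and sine of $\frac\pi4+(j-\frac12)\theta$, so that $c_{r+1}=0$. Let $c_{r+2}=0$ and $s_{r+2}=\cos\theta$. Then
$$c_jc_{j+1}+s_js_{j+1}=\cos\theta\quad(0\le j\le r+1),\qquad c_0c_1=s_0s_1=\tfrac12\cos\theta.$$
Let $\mathbf c$ and $\mathbf s$ act on $\mathcal B_j$ as multiplication by $c_j$ and $s_j$. Comparing blocks gives
$$\cos\theta\cdot E_{Z_c}=\mathbf c\,E_{Z'}\,\mathbf c+\mathbf s\,E_{Z_*}\,\mathbf s.$$
The first term involves only the compression that defines $\mathcal Z$. Since $c_j^2+s_j^2\le1$, for unit vectors $x,y$ we get
$$\cos\theta\cdot x^TE_{Z_c}y\le\gamma\big(\|\mathbf cx\|\|\mathbf cy\|+\|\mathbf sx\|\|\mathbf sy\|\big)\le\gamma.\qquad\square$$

*Proof of Theorem 6.* For the upper bound, scale so that $\gamma=1$. Replace $C$ and $R^T$ by orthonormal bases $U$ and $V$ of their ranges, and let $E_*$ be an optimal residual.

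*Step 1: a residual of norm at most 3.* Choose square row submatrices $U_I$ and $V_{I'}$ of maximal volume, as in [23]. By Cramer's rule, the entries of $UU_I^{-1}$ and $VV_{I'}^{-1}$ are at most 1 in absolute value. The middle factor $U_I^{-1}A_{I,I'}V_{I'}^{-T}$ costs at most $d^2$ queries and leaves the residual
$$E=E_*-UU_I^{-1}(E_*)_{I,I'}V_{I'}^{-T}V^T,\qquad\|E\|\le1+n^2.$$

Given a bound $\|E\|\le b$, use Theorem 2 with $r=1$ to estimate $U^TEV$ within $b/4$, and add the estimate to the middle factor. Since
$$E-UU^TEVV^T=E_*-UU^TE_*VV^T,$$
the new residual has norm at most $2+b/4$. After $O(\log n)$ repetitions and $\tilde O(nd)$ queries, $\|E\|\le3$.

*Step 2: estimated moments are exact for a nearby problem.* Let $\mathbf m$ be the moment list of $(E,U,V)$. Use Theorem 2 to obtain a list $\hat{\mathbf m}$ within $\eta$ of it, with symmetric even-degree terms and exact degree-zero terms.

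For $1\le i\le r+1$, let $x_i=i/(r+1)$, and let $G_i$ be positive definite of order $d_1+d_2$. Set $E^\circ=\bigoplus_ix_iI$, and let $[U^\circ,V^\circ]$ be the matrices $G_i^{1/2}$ stacked vertically. The moment list of this auxiliary triple consists of
$$\sum_ix_i^{2k}G_i^{11},\qquad\sum_ix_i^{2k}G_i^{22},\qquad\sum_ix_i^{2k+1}G_i^{12}.$$
Let $\mathbf m^\circ$ be the list obtained from $G_i=I/(r+1)$. Inverting the Vandermonde matrix in the $x_i^2$ shows that every list within some $c=c(r)>0$ of $\mathbf m^\circ$ arises in this way, provided that its even-degree terms are symmetric and its degree-zero terms are identities.

Fix $0<t\le\frac1{12}$ and take $\eta=ct^2$. Then some auxiliary triple has the list $\mathbf m^\circ+(1-t^2)t^{-2}(\hat{\mathbf m}-\mathbf m)$. The triple
$$E'=E\oplus E^\circ,\qquad U'=\begin{bmatrix}\sqrt{1-t^2}\,U\\tU^\circ\end{bmatrix},\qquad V'=\begin{bmatrix}\sqrt{1-t^2}\,V\\tV^\circ\end{bmatrix}$$
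has the list $(1-t^2)\hat{\mathbf m}+t^2\mathbf m^\circ$, which the algorithm knows exactly.

For every $Z$ we have $\|U'ZV'^T-(UZV^T\oplus0)\|\le3t\|Z\|$. A minimizer for $E$ has norm at most 4, so the optimum for $E'$ is at most $1+12t$. Lemma 4 gives a matrix $Z_c$ with residual at most $\alpha_r(1+12t)$ for $E'$. In particular $\|Z_c\|\le6$, and hence
$$\|E-UZ_cV^T\|\le\alpha_r(1+12t)+18t.$$
This is at most $\alpha$ for small $t$.

*Step 3: the lower bound.* For $r=1$, take $J_\pm=\pm1$. For $r\ge2$, let $2J_\pm$ be the symmetric tridiagonal matrix of order $r$ with off-diagonal $(\sqrt2,1,\dots,1)$ and diagonal $(0,\dots,0,\pm1)$. The positive eigenvector $(1/\sqrt2,1,\dots,1)$ shows that $J_+$ has norm and largest eigenvalue 1. Also $J_-=-\Sigma J_+\Sigma$, where $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. These models are matched.

Put $\varphi=\pi/(4r-2)$. We claim that $\min_z\|J_+-ze_1e_1^T\|=\cos\varphi$. This is clear for $r=1$. For $r\ge2$, delete the first column of $2J_+$. The bipartite graph of the remaining matrix is a path on $2r-1$ vertices with weights $\sqrt2,1,\dots,1$. It has the positive eigenvector $(1/\sqrt2,\cos\varphi,\dots,\cos(2r-2)\varphi)$, with eigenvalue $2\cos\varphi$. Theorem 5 proves the claim.

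For the minimizing $z$, it follows that $\|J(S)-e_1e_1^T\otimes zS\|=\cos\varphi$. Generate $A$ from $J(S)$ and border it as
$$\begin{bmatrix}0&\tau U^T\\\tau U&A\end{bmatrix},$$
which at most doubles its order. Let $C$ be the first $d$ columns of this matrix, and let $R=C^T$. By (7), $\gamma=\cos\varphi+4\tau$ is a valid tolerance with probability $1-o(1)$.

Since $\alpha\cos\varphi<1$, for small $\tau$ a successful output, multiplied by $\tau^2$, gives a matrix $Z$ with
$$\|J(S)-e_1e_1^T\otimes Z\|\le\alpha\gamma+4\tau\le1-c'$$
for a constant $c'>0$. Test this on $y_\pm\otimes v$, where $y_\pm$ is a unit eigenvector of $J_\pm$ with eigenvalue $\pm1$ and $v$ is a unit vector in the range of $\Pi_\pm$. We obtain $\pm v^TZv\ge c'$, so $\operatorname{tr}(ZS)\ge c'd$. As $\|Z\|\le2$, Lemma 3 applies to $\hat S=(Z+Z^T)/4$. □

### F. Algorithm Complexity

It remains to verify the cost stated in Theorem 2. At all times $\|G\|_F^2\le rL=O(\log n)$.

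In one step, the expected number of indices tested at level $q$ is $nq$, and each test reads $O(sq^{-1}\log^2n)$ entries. There are $O(\log n)$ levels, so the tests read $O(ns\log^3n)$ entries. By (2), the selected rows contain $O(ns\log n)$ entries in expectation. The event of an inaccurate test contributes negligibly.

There are $O(\log n)$ steps, and $ns=n^2p=O(Q_r(\eta^{-2}\log n)^{1/r})$. This gives the stated total. Each entry is used in $O(1)$ operations on vectors of length $O(d\log n)$, and preparing the sampling distribution takes $O(nd\log n)$ operations per step. For constant accuracy the running time is $\tilde O(dQ_r)$.

## V. Numerical Values of the Thresholds

We report no experiments. The table evaluates the thresholds of Corollary 3.2 and Theorem 6. Any accuracy above a listed value is attainable with the listed budget, and any accuracy below it requires at least the next budget.

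| $r$ | Entries, up to logarithms | CUR ratio $\alpha_r$ | Relative error in $b^TA^{-1}b$ ($\kappa=2$, $d=1$) |
|---|---|---|---|
| 1 | $nd$ | $1.1547\ldots$ | $1/99$ |
| 2 | $n^{3/2}d^{1/2}$ | $1.0514\ldots$ | $1/3363$ |
| 3 | $n^{5/3}d^{1/3}$ | $1.0257\ldots$ | $1/114243$ |

For example, a middle factor with ratio $1.16$ costs about as many entries as $C$ and $R$ contain. Ratio $1.15$ costs about $\sqrt{n/d}$ times as many.

## VI. Conclusion

We have shown that $\tilde\Theta(n^{2-1/r}d^{1/r})$ entries of a dense matrix are necessary and sufficient to estimate the moments given by $r$ steps of block Lanczos. For fixed $d$, these moments account for everything that can be learned about the spectral measure. This yields tight query bounds for matrix functions, linear systems and the CUR middle factor.

Our bounds treat $r$ as fixed and leave the logarithmic factors open. The upper bound in Theorem 6 also assumes that a tolerance is supplied, and we do not know whether the same thresholds hold without one.

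## References

[1] Q. Luan and L. Zhao. Efficient CUR matrix decomposition via relative-error double-sided least squares solving. *ICTAI*, 2020.

[2] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 30(2):844–881, 2008.

[3] C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. *SIAM J. Comput.*, 46(2):543–589, 2017.

[4] H. Ye, S. Wang, Z. Zhang, and T. Zhang. Fast generalized matrix regression with applications in machine learning. arXiv:1912.12008, 2019.

[5] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30:311–328, 1978.

[6] C. Davis, W. M. Kahan, and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 19(3):445–469, 1982.

[7] P. Kacham and D. P. Woodruff. Reduced-rank regression with operator norm error. *COLT*, 2021.

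[8] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[9] L.-H. Lim and J. Weare. Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. *SIAM Review*, 59(3):547–587, 2017.

[10] S. Bravyi, D. Gosset, D. Grier, and L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963, 2021.

[11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[12] A. Andoni, R. Krauthgamer, and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.

[13] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. *STOC*, 2024.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

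[16] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[17] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

[18] A. A. Sherstov, A. A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.

[19] D. Brydges, J. Fröhlich, and T. Spencer. The random walk representation of classical spin systems and correlation inequalities. *Comm. Math. Phys.*, 83:123–150, 1982.

[20] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[22] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[23] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261:1–21, 1997.
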